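# On the Length of the TCAV Variance Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based explanations are of little use if they change from one run to the next. Wenkmann and Garreau (2026) showed that the variance of a Concept Activation Vector (CAV) decays as $1/N$ in the number $N$ of random examples. They also observed that the variance of the resulting TCAV score levels off, and attributed this to evaluation points with near-zero sensitivity. We ask how long such a plateau can last, and find that the answer is set by the number $n$ of *concept* examples. For Difference-of-Means CAVs, with probability $1-\delta$ over the concept set, the variance is $\mathcal O(\delta^{-2}(n/N+1/n))$ for all $N$ at once. Under a moment condition, this holds uniformly over networks, dimensions and evaluation sets. Both terms are sharp, and the second vanishes for Gaussian concepts. For logistic-regression CAVs, the score obeys the $1/N$ law and a central limit theorem for every network and almost every concept set. The proofs rest on two dimension-free maximal inequalities for the proportion of hyperplanes that pass near a random point.

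## 1 Introduction

Testing with Concept Activation Vectors (TCAV; Kim et al., 2018) measures whether a concept such as "stripes" supports a prediction such as "zebra". A direction in a latent layer, the CAV, is fitted to separate $n$ concept examples from $N$ random examples. Each evaluation point then votes according to the sign of its sensitivity in that direction. The TCAV score is the proportion of positive votes.

Because the random examples are redrawn in each run, the score fluctuates. Wenkmann and Garreau (2026) proved that the CAV and the sensitivities have variance $\mathcal O(1/N)$. For the score they found a plateau instead. They argued informally that *borderline points*, whose limiting sensitivity is zero or nearly zero, can keep its variance at order one. This observation underlies their advice to average many short runs, and it motivated the smoothed score of Schnoor et al. (2026).

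However, whether a point is borderline depends on the concept examples, and these were themselves sampled. This suggests a question: *for the concept set that a practitioner actually draws, how long can the plateau last?* Exact ties are only part of the issue. A network may have arbitrarily many evaluation points, in a layer of arbitrary dimension, with near-ties at every scale.

Our contributions are the following.

1. **The length of the plateau.** For Difference of Means, a plateau of height $v$ ends by $N\approx n/v$ (Theorem 1 and Corollary 1). This holds at all heights for Gaussian concepts, and above height $1/n$ in general. It is sharp, and no other estimator of the score has a better worst-case rate (Theorem 5).
2. **The $1/N$ law for logistic TCAV scores.** For almost every concept set, the score is asymptotically normal with variance $\mathcal O(1/N)$, with no assumption on the network. We also bound its error by that of the sensitivities at every finite $N$ (Theorem 2).
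3. **Scarcity of borderline points.** We prove a maximal Littlewood–Offord inequality and a Gaussian counterpart for curved boundaries (Theorems 3 and 4). Both control all scales at once, with no logarithmic loss and no dependence on the dimension.
4. **The number of runs.** Splitting the budget into long runs does not change the variance to first order. In a Gaussian model with a large budget, the worst-case error is minimized by exactly two runs (Section 4.5).

## 2 Related Work

**Variability of (T)CAV.** The closest work is that of Wenkmann and Garreau (2026), whose setting we adopt. It builds on the analysis of infinitely imbalanced logistic regression by Owen (2007) and Goldman and Zhang (2022). Schnoor et al. (2025) compute the moments of mean-based CAVs. Schnoor et al. (2026) derive score distributions under a Gaussian model, stress that the vote at a neutral point remains a coin flip, and propose a single smoothed run in place of budget splitting. Aslam et al. (2026) find experimentally that mean-based CAVs give much more stable scores than SVMs. We know of no earlier decay rate for the variance of the unsmoothed score that holds for an arbitrary network.

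**Margin conditions.** It is well known that thresholding is harmless when little mass lies near the threshold (Audibert and Tsybakov, 2007), and our Lemma 1 is an argument of this kind. The margin condition is usually assumed. We prove that sampling the concept set produces it, in the spirit of smoothed analysis (Spielman and Teng, 2004). The effect of averaging an indicator over subsamples was analyzed by Bühlmann and Yu (2002), and our Proposition 1 is a calculation in their style.

**Anti-concentration.** The Littlewood–Offord inequality and its extensions (Erdős, 1945; Rogozin, 1961) bound the probability that a random sum lies near one hyperplane. O'Donnell et al. (2019) treat the boundary of a polytope. Combined with Lemma 1, the classical bounds would handle Difference of Means at one value of $N$ chosen in advance. Covering all $N$ by a union bound costs a factor equal to the number of scales, which is infinite when $N\to\infty$. For general dependent families such a loss is unavoidable (Hommel, 1983). We remove it using the maximal ergodic theorem (Hopf, 1954), the Gaussian rotation of Maurey and Pisier (Pisier, 1986), and a square-function estimate of the type studied by Dorronsoro (1985).

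## 3 Preliminaries and Notation

### 3.1 Computing Concept Activation Vectors

Let $x_1,\dots,x_n\in\mathbb R^d$ be the embedded concept examples, with mean $\bar x$. The embedded random examples $z_1,\dots,z_N$ are i.i.d. from a law $F_0$ with mean $m_0$, and independent of the concept examples. We consider two estimators.

- **Difference of Means.** Here $\beta_N=\bar x-\bar z$, with limit $\beta_\infty=\bar x-m_0$.
- **Logistic regression.** For fixed $\lambda>0$, the pair $(\alpha_N,\beta_N)$ minimizes
$$\sum_{i=1}^n\log\big(1+e^{-\alpha-\beta\cdot x_i}\big)+\sum_{j=1}^N\log\big(1+e^{\alpha+\beta\cdot z_j}\big)+\frac\lambda2|\beta|^2 .\tag{1}$$
The limit $\beta_\infty$ is the solution of
$$\nabla\Lambda(\beta_\infty)=\bar x,\qquad \Lambda(\beta):=\log\mathbb E\,e^{\beta\cdot z}+\frac{\lambda}{2n}|\beta|^2 .\tag{2}$$

### 3.2 Computing TCAV Scores

An evaluation point enters the score only through the gradient $g$ of the class logit at its embedding. Its sensitivity is $g\cdot\beta$. Writing $\mu$ for the distribution of these gradients, the TCAV score is
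$$T(\beta):=\mu\{g: g\cdot\beta>0\}.$$
Zero gradients only multiply $T$ by a constant, and the lengths of the others are irrelevant. We therefore let $\mu$ be an **arbitrary probability measure on the unit sphere**, fixed before any examples are drawn. This covers every network, with either a finite evaluation set or a whole population.

Put $T_N=T(\beta_N)$ and $T_\infty=T(\beta_\infty)$. The multi-run score $T_{\rm multi}$ averages $s$ independent runs with $N=R/s$ random examples each and the same concept set. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\|\cdot\|_p$ for $L^p$ norms, and $C,c$ for positive absolute constants.

## 4 Theoretical Analysis

### 4.1 Theoretical Setting

As in Wenkmann and Garreau (2026), the concept set stays fixed across runs. We write $\mathbb E_z$ and $\mathrm{Var}_z$ for expectation and variance over the random examples alone, and we bound
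$$\mathcal E_N:=\mathbb E_z(T_N-T_\infty)^2\ \ge\ \mathrm{Var}_z(T_N).$$
Each concept set has its own curve $N\mapsto\mathcal E_N$. Our results describe this whole curve for most concept sets. All proofs are in the appendix.

### 4.2 Variance of TCAV Scores with Difference of Means

We need the concept examples to vary, along the gradients, on a scale comparable to that of the random examples.

**Assumption 1 (Comparable Spread).** The concept examples are i.i.d. There is $\kappa\ge1$ such that, for $\mu$-almost every $g$, the standard deviation $\sigma_g$ of $g\cdot x_1$ is positive and finite, and
$$\mathbb E|g\cdot(x_1-x_2)|\ge\sigma_g/\kappa,\qquad \|g\cdot(z_1-m_0)\|_4\le\kappa\,\sigma_g .$$

This involves only one-dimensional moments. It allows discrete laws and does not restrict the means. In particular, the concept may be exactly neutral at every evaluation point. Two Gaussian laws with the same nonsingular covariance satisfy it with $\kappa=2$.

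**Theorem 1 (The $n/N$ Law).** *Consider Difference of Means under Assumption 1, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the concept set,*
$$\mathrm{Var}_z(T_N)\le\mathcal E_N\le\frac{C\kappa^6}{\delta^2}\Big(\frac nN+\frac1n\Big)\qquad\text{for all }N\ge1 .\tag{3}$$
*If the concept examples are Gaussian, the term $1/n$ can be omitted.*

The first term dominates for $N\le n^2$. For a concept with $50$ examples, this means $N\le2500$. Solving (3) for $N$ answers our question.

**Corollary 1 (Length of the Plateau).** *On the event of Theorem 1, for every $v\ge2C\kappa^6/(\delta^2n)$,*
$$\mathrm{Var}_z(T_N)\ge v\quad\Longrightarrow\quad N\le\frac{2C\kappa^6}{\delta^2}\cdot\frac nv .$$
*For Gaussian concept examples, this holds for every $v>0$.*

It may seem odd that more concept examples allow a longer plateau. The reason is that the sampling error of $\bar x$, of order $n^{-1/2}$, breaks the ties. The votes settle once the error of $\bar z$ is smaller still.

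### 4.3 Variance of TCAV Scores with Logistic Regression

We use a light-tail condition, as do Wenkmann and Garreau (2026).

**Assumption 2 (Exponential Moments).** $\mathbb E\,e^{t|z_1|}<\infty$ for every $t>0$.

For a bound at finite $N$, we add a quantitative condition.

**Assumption 3 (Gaussian Component and Conditioning).** We have $x_i=x_i^0+\sigma\zeta_i$, where $\sigma>0$, the $x_i^0$ are arbitrary, and the $\zeta_i$ are i.i.d. $\mathcal N(0,I_d)$ and independent of them. Moreover, $(L/K)I\preceq\nabla^2\Lambda\preceq LI$ everywhere, for some $L>0$ and $K\geq 1$.

The first part covers all mixtures of Gaussians with covariances at least $\sigma^2I$. The second holds for every $F_0$ with bounded support. It also holds for $F_0=\mathcal N(m_0,\Sigma_0)$, with $K$ the condition number of $\Sigma_0+(\lambda/n)I$.

**Theorem 2 (The $1/N$ Law for Logistic TCAV).** *Consider logistic regression under Assumption 2.*

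*(a) There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^d$ such that, for every concept set with $\bar x\notin\mathcal Z$, the function $T$ is differentiable at $\beta_\infty$ and*
$$\sqrt N\,(T_N-T_\infty)\xrightarrow{D}\mathcal N(0,\tau^2),\qquad N\,\mathrm{Var}_z(T_N)\to\tau^2,\qquad N\mathcal E_N\to\tau^2 .$$
*Here $\tau^2=\nabla T(\beta_\infty)^\top\Sigma\,\nabla T(\beta_\infty)\in[0,\infty)$, and $\Sigma$ is the asymptotic covariance of the CAV.*

*(b) Suppose that Assumption 3 also holds. Let*
$$e_N:=\sup_{|g|=1}\big(\mathbb E_z|g\cdot(\beta_N-\beta_\infty)|^4\big)^{1/4}$$
*be the error of the sensitivities, which is $\mathcal O(N^{-1/2})$ for each concept set. With probability at least $1-\delta$ over the concept set,*
$$\mathcal E_N\le\frac{CK^4L^2}{\sigma^2\delta^2}\;n\,e_N^2\qquad\text{for all }N\ge1 .$$

By part (a), a permanent plateau has probability zero whenever $\bar x$ has a density. This is so even though $T$ may be discontinuous on a dense set. Part (a) also holds for Difference of Means when $F_0$ has four moments, with the same proof. For a finite evaluation set one gets $\tau=0$. Part (b) is then the informative statement, since it does not depend on the size of that set.

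### 4.4 Scarcity of Borderline Points

Both theorems follow from bounds on the proportion of borderline points. The first bound is for sums of independent vectors.

**Theorem 3 (Maximal Littlewood–Offord Inequality).** *Let $x_1,\dots,x_n$ satisfy the conditions on the concept examples in Assumption 1, and let $g\mapsto b_g\in\mathbb R$ be measurable. With probability at least $1-\delta$,*
$$\mu\Big\{g:\ |g\cdot\bar x-b_g|\le\frac{r\sigma_g}{\sqrt n}\Big\}\le\frac1\delta\Big(100\kappa^2r+\frac{10\kappa}{\sqrt n}\Big)\qquad\text{for all }r\ge0 .$$

For logistic regression, the values of $\bar x$ that make a given point borderline form a curved surface. The second bound allows for this.

**Theorem 4 (Gaussian Maximal Inequality).** *Let $\xi\sim\mathcal N(0,I_d)$. Let $S_g:\mathbb R^d\to\mathbb R$ be $K$-Lipschitz functions and $u_g$ unit vectors, both depending measurably on $g$, such that*
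$$S_g(y+tu_g)-S_g(y)\ge t\qquad\text{for all }y\in\mathbb R^d,\ t\ge0 .$$
*With probability at least $1-\delta$,*
$$\mu\{g:|S_g(\xi)|\le r\}\le\frac{CK^2}{\delta}\,r\qquad\text{for all }r\ge0 .$$

The next lemma turns either bound into stability of the score.

**Lemma 1 (Transfer).** *Let $\beta\in\mathbb R^d$ and let $\omega_g>0$ be measurable weights such that*
$$\mu\{g:|g\cdot\beta|\le r\omega_g\}\le Mr+M_0\qquad\text{for all }r\ge0.$$
*If a random vector $\hat\beta$ satisfies $\|g\cdot(\hat\beta-\beta)\|_4\le\varepsilon\omega_g$ for $\mu$-almost every $g$, then*
$$\|T(\hat\beta)-T(\beta)\|_2\le2M\varepsilon+M_0 .$$

### 4.5 Variability of the Multi-Run Method

We have $\mathrm{Var}_z(T_{\rm multi})=\mathrm{Var}_z(T_N)/s$. For almost every concept set, Theorem 2(a) therefore gives
$$\mathrm{Var}_z(T_{\rm multi})=\frac{\tau^2+o(1)}{R}\qquad\text{as }N\to\infty,\text{ uniformly in }s .$$
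Once runs are long, only the total budget matters to first order. Short runs can reduce the variance, but they also move the mean of the score away from $T_\infty$. In a Gaussian model this trade-off can be computed exactly.

**Proposition 1 (Gaussian Model).** *Consider Difference of Means, with concept and random examples drawn from Gaussian laws that share a nonsingular covariance. Let $\mathbb E$ average over both kinds of examples.*

*(a) $\mathbb E\sqrt{\mathrm{Var}_z(T_N)}\le\sqrt{n/(2N+4n)}$.*

*(b) The maximum of $\mathbb E(T_{\rm multi}-T_\infty)^2$ over all dimensions, means, covariances and $\mu$ is*
$$\frac1\pi\arctan\sqrt{\frac nN}-\frac{s-1}{2\pi s}\arccos\frac{N}{N+n},\qquad N=R/s .\tag{4}$$
*When $R/n$ is sufficiently large, the unique positive integer minimizing (4) is $s=2$.*

For fixed $s$, the mean error (4) is of order $\sqrt{n/N}$, whereas the typical error is at most of order $n/N$. The mean is carried by rare concept sets, so Theorem 1 cannot hold in expectation.

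### 4.6 Recommendations for Practice

**Recommendation 1: Choose $N$ as a multiple of $n$.** A flat variance curve at moderate $N/n$ is no evidence that more random examples are useless. In the model of Proposition 1, Markov's inequality shows that $N\ge n/(2\delta^2v)$ gives variance at most $v$ with probability $1-\delta$, for every network.

**Recommendation 2: To estimate $T_\infty$, use few long runs.** For a large budget, two runs lower the worst-case error (4) by about 9% compared with one run, and three runs do almost as well. Beyond that, the error grows like $\sqrt s$ as long as $N\gg n$.

## 5 Examples

Three examples in the plane show that Theorem 1 is sharp in $n$, $N$ and $\delta$.

**Theorem 5 (Sharpness).** *Let $n\ge1$ and $\delta\in(0,1]$. Each of the following occurs for Difference of Means with $d=2$, under Assumption 1 with $\kappa=2$.*

*(a) **A plateau of maximal length.** For every integer $m\ge2$, there are Gaussian laws and $2m$ gradients such that, with probability at least $2\delta/3$,*
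$$\frac1{40m^2}\le\mathrm{Var}_z(T_N)\le\frac1{16m^2}\qquad\text{whenever}\quad\frac n{\delta^2}\le N\le\frac{nm^2}{4\delta^2}.$$

*(b) **A floor for discrete concepts.** If $\delta\ge n^{-1/2}$, there is an instance with a two-point concept law such that, with probability at least $c\delta$, we have $\mathrm{Var}_z(T_N)\ge1/(16\delta^2n)$ for all $N$.*

*(c) **No estimator does better.** Let $R\ge n/\delta^2$. For every estimator $\hat T$ that uses $\mu$, the concept set and $R$ random examples, there is a Gaussian instance such that, with probability at least $\delta/3$, we have $\mathbb E_z(\hat T-T_\infty)^2\ge n/(128\delta^2R)$.*

At the right end of the range in (a), the lower bound equals $n/(160\delta^2N)$, which matches (3). With $\delta=1$, the example has a long flat plateau for two thirds of all concept sets. Part (c) applies in particular to multi-run and smoothed scores.

The main protocol of Wenkmann and Garreau (2026) uses $N\le300$, and they cite about $50$ examples as a typical concept size. The plateaus they observe are thus compatible with our bounds.

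## 6 Limitations

Our results concern stability for a fixed concept set. For a neutral concept, $T_\infty$ can itself vary greatly between concept sets, so a stable score need not be a meaningful one. This is consistent with Schnoor et al. (2026), who also treat the concept examples as random.

The constants in Theorems 1–4 are not optimized, and those of Proposition 1 are better suited to numerical use. In Theorem 2(b), the quantities $K$ and $e_N$ may be large, especially for well-separated concepts (Goldman and Zhang, 2022). We do not treat hinge loss or optimizer noise, and we report no experiments.

## 7 Conclusion

The plateau in the variance of TCAV scores is a finite-sample effect whose length is governed by the number of concept examples. Drawing the concept set once is enough to make borderline points scarce at all scales, down to a resolution that matters only for concept laws without a density. The unsmoothed score then inherits the $1/N$ law from the CAV. The best constants in Theorems 3 and 4 remain open, as does a version of Theorem 2(b) without a Gaussian component.

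## Appendix: Proofs of the Main Results

**Main Idea and Proof Strategy.** We let the concept set move under a random dynamics that preserves its law. Any one decision boundary is crossed at a bounded average rate. If a proportion much larger than $r$ of the boundaries lies within distance $r$ of the starting point, then the crossing rate is very high over a short initial period. The maximal ergodic theorem says that this is unlikely, for all periods at once.

We use three classical results.

- **Maximal ergodic theorem** (Hopf, 1954). Let $P$ be a Markov kernel, possibly deterministic, that preserves a probability measure $\mathbb P$. For $f\ge0$ and $t>0$,
$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}P^jf>t\Big)\le\frac{\mathbb Ef}{t}.$$
- **Khintchine's inequality** (Szarek, 1976). For independent uniform signs $\epsilon_i$ and reals $a_i$, we have $\mathbb E|\sum_i\epsilon_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.
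- **Stepanov's theorem** (Federer, 1969, 3.1.9). A function $f:\mathbb R^d\to\mathbb R$ is differentiable at almost every point $x$ at which $\limsup_{y\to x}|f(y)-f(x)|/|y-x|<\infty$.

### A.1 Proof of Theorem 3

Set
$$Y_g(x)=\frac{g\cdot x-\mathbb E[g\cdot x_1]}{\sigma_g},\qquad W_g=\frac1{\sqrt n}\sum_{i=1}^nY_g(x_i),\qquad X_g=\frac{\sqrt n\,(g\cdot\bar x-b_g)}{\sigma_g}.$$
Then $X_g-W_g$ is deterministic. Let $P$ be the kernel that replaces a uniformly chosen $x_i$ by a fresh copy. It preserves the law of the concept set.

**A function with bounded mean.** Let $f_g=n(P|X_g|-|X_g|)$, a discrete analogue of the local-time term in Tanaka's formula. Since $PX_g=X_g-W_g/n$, Jensen's inequality gives $f_g\ge-|W_g|$. Invariance gives $\mathbb Ef_g=0$. Hence
$$\mathbb Ef_g^+=\mathbb Ef_g^-\le\mathbb E|W_g|\le1 .$$
So $f=\int f_g^+\,d\mu(g)$ satisfies $\mathbb Ef\le1$. By telescoping,
$$\frac1k\sum_{j=0}^{k-1}P^jf\ \ge\ \frac nk\int\big(P^k|X_g|-|X_g|\big)^+\,d\mu(g).\tag{5}$$

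**Spreading.** For $1\le k\le n$ put $r_k=\sqrt{k/n}/(10\kappa)$. We claim that $P^k|X_g|\ge2r_k$ from every starting point.

Let $J$ be the set of indices replaced during $k$ steps. Then $|J|\le k$ and
$$\mathbb E|J|=n\big(1-(1-1/n)^k\big)\ge(1-1/e)k .$$
Given $J$ and the starting point, the new value of $X_g$ is $a+S$. Here $a$ is a constant and $S=n^{-1/2}\sum_{i\in J}Y_g(x_i')$, with fresh copies $x_i'$. Define $S'$ in the same way from further copies $x_i''$. The differences $d_i=Y_g(x_i')-Y_g(x_i'')$ are independent and symmetric, with $\mathbb E|d_i|\ge1/\kappa$. The triangle, Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E|a+S|\ge\frac12\mathbb E|S-S'|\ge\frac{\mathbb E(\sum_{i\in J}d_i^2)^{1/2}}{2\sqrt{2n}}\ge\frac{\mathbb E\sum_{i\in J}|d_i|}{2\sqrt{2nk}}\ge\frac{|J|}{2\kappa\sqrt{2nk}} .$$
Averaging over $J$ proves the claim, because $(1-1/e)/(2\sqrt2)>1/5$.

**Conclusion.** By the claim, the right side of (5) is at least
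$$\frac nk\,r_k\,\mu\{|X_g|\le r_k\}=\frac{\mu\{|X_g|\le r_k\}}{100\kappa^2r_k}.$$
By the maximal ergodic theorem, with probability at least $1-\delta$ this is at most $1/\delta$ for all $k\le n$. For $r\le r_n$, the first $r_k\ge r$ satisfies $r_k\le r+r_1$, which gives the stated bound. For $r>r_n$, the stated bound exceeds one. ∎

### A.2 Proof of Theorem 4

**Reduction to graphs.** The hypotheses force $K\ge1$. For $y\perp u_g$, the function $w\mapsto S_g(wu_g+y)$ has a unique zero $h_g(y)$, and
$$|w-h_g(y)|\le|S_g(wu_g+y)| .$$
Taking $w=h_g(\tilde y)$ for a second point $\tilde y\perp u_g$ shows that $h_g$ is $K$-Lipschitz. By the same inequality, it suffices to prove the theorem for $S_g(wu_g+y)=w-h_g(y)$.

Let $\eta$ be an independent copy of $\xi$, and define
$$X_g(\theta)=S_g(\xi\cos\theta+\eta\sin\theta).$$
Rotating the pair $(\xi,\eta)$ preserves its law and shifts $\theta$, for all $g$ at once. For fixed $g$, write $\xi=wu_g+y$ and $\eta=w'u_g+y'$ with $y,y'\perp u_g$. Then
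$$X_g(\theta)=w\cos\theta+w'\sin\theta-H(\theta),\qquad H(\theta)=h_g(y\cos\theta+y'\sin\theta),$$
and $w$, $w'$ and the process $H$ are independent. For $k\ge0$ and any function $F$, put
$$\theta_k=2^{-k},\qquad r_k=\theta_k/4,\qquad \Delta_kF=F(\theta_k)+F(-\theta_k)-2F(0).$$

**Regularity of $H$.** We claim that
$$\mathbb E\big(H(\theta)-H(0)\big)^2\le K^2\theta^2,\qquad\sum_{k\ge0}\theta_k^{-2}\,\mathbb E(\Delta_kH)^2\le11K^2 .\tag{6}$$
The velocity of $y\cos\theta+y'\sin\theta$ is standard Gaussian and independent of the position. For smooth $h_g$ this gives $\mathbb EH'(\theta)^2\le K^2$, and hence the first bound. The general case follows by uniform approximation.

The process $H$ is stationary, $2\pi$-periodic and $L^2$-continuous. Thus $\mathbb E[H(\theta)H(0)]=\sum_{l\in\mathbb Z}c_le^{il\theta}$ with summable $c_l\ge0$. The first bound reads $\sum_l4c_l\sin^2(l\theta/2)\le K^2\theta^2$, so $\sum_ll^2c_l\le K^2$ by Fatou's lemma. Also,
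$$\mathbb E(\Delta_kH)^2=\sum_lc_l(2-2\cos l\theta_k)^2\le\sum_lc_l\min\{(l\theta_k)^4,16\}.$$
Summing two geometric series gives $\sum_k\theta_k^{-2}\min\{(l\theta_k)^4,16\}\le\frac{32}3l^2$. This proves (6).

**Three events.** At scale $k$, call $g$

- *near* if $|X_g(0)|\le r_k$;
- *moving* if $|X_g(\theta_k)-X_g(-\theta_k)|>3r_k$;
- *bent* if $|\Delta_kX_g|>r_k$.

If $g$ is near and moving but not bent, then
$$|X_g(\theta_k)+X_g(-\theta_k)|\le3r_k<|X_g(\theta_k)-X_g(-\theta_k)|,$$
so $X_g(\theta_k)$ and $X_g(-\theta_k)$ have opposite signs. Define
$$\rho(a,b)=\mu\big\{g:\mathbf 1\{X_g(a)>0\}\ne\mathbf 1\{X_g(b)>0\}\big\},$$
$$V=\sup_k\frac{\rho(-\theta_k,\theta_k)}{r_k},\qquad B=\sum_k\frac{\mu\{\text{near and bent at scale }k\}}{r_k}.$$
We have shown that
$$\mu\{\text{near and moving at scale }k\}\le(V+B)\,r_k\qquad\text{for all }k.\tag{7}$$

**Bound on $B$.** We have $|\Delta_kX_g|\le\theta_k^2|w|+|\Delta_kH|$. A bent $g$ therefore has $|w|>1/(8\theta_k)$ or $|\Delta_kH|>\theta_k/8$. Given $H$, being near confines $w$ to an interval of length $2r_k$. By independence and Chebyshev's inequality,
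$$\mathbb P(g\text{ is near and bent at scale }k)\le2r_k\Big[\phi\Big(\frac1{8\theta_k}\Big)+\frac{64\,\phi(0)}{\theta_k^2}\,\mathbb E(\Delta_kH)^2\Big].$$
Together with (6), this yields $\mathbb EB\le CK^2$.

**Bound on $V$.** Let $0<\theta\le1$. Given $w'$ and $H$, the indicators at $\theta$ and $-\theta$ differ only if $w\cos\theta$ lies in an interval of length $|2w'\sin\theta-H(\theta)+H(-\theta)|$. By (6), this length has mean at most $4K\theta$. Hence
$$\mathbb E\rho(-\theta,\theta)\le\frac{4K\theta\,\phi(0)}{\cos1}\le3K\theta .$$
By stationarity, $\mathbb E\rho(0,\theta)\le\frac32K\theta$.

Fix $k_0$. Apply the maximal ergodic theorem to the rotation by $\theta_{k_0}$ and the function $f=\rho(0,\theta_{k_0})/\theta_{k_0}$. The function $\rho$ satisfies the triangle inequality, and each $\theta_k$ with $k\le k_0$ is a multiple of $\theta_{k_0}$. Therefore
$$\mathbb P\Big(\max_{k\le k_0}\frac{\rho(0,\theta_k)}{\theta_k}>t\Big)\le\frac{3K}{2t}.$$
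Let $k_0\to\infty$ and argue in the same way for negative angles. This gives $\mathbb P(V>t)\le CK/t$.

**Conclusion.** Given $\xi$ and $y'$, a gradient $g$ fails to be moving only if $w'$ lies in an interval of length $3r_k/\sin\theta_k<1$. So each $g$ is moving with probability at least $1/2$, given $\xi$.

Let $M=\sup_k\mu\{\text{near at scale }k\}/r_k$, which is a function of $\xi$ alone. Suppose that $M>t$. Take the first $k$ at which the near gradients have mass $m>tr_k$. Given $\xi$, the mass of the near and moving gradients at this scale lies in $[0,m]$ and has mean at least $m/2$. It thus exceeds $m/4$ with probability at least $1/3$, and in that case $V+B>t/4$ by (7). Consequently,
$$\mathbb P(M>t)\le3\,\mathbb P(V+B>t/4)\le CK^2/t .$$
Take $t=CK^2/\delta$. Every $r\in(0,1/4]$ is within a factor of two of some $r_k\ge r$. The case $r=0$ follows by monotonicity, and the case $r>1/4$ is trivial. ∎

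### A.3 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We may assume $\varepsilon>0$. Let $D_g=|g\cdot\beta|/\omega_g$. The vote of $g$ changes only if $|g\cdot(\hat\beta-\beta)|\ge|g\cdot\beta|$. This has probability at most $\min\{1,(\varepsilon/D_g)^4\}$. By Minkowski's integral inequality,
$$\|T(\hat\beta)-T(\beta)\|_2\le\int\min\Big\{1,\frac{\varepsilon^2}{D_g^2}\Big\}\,d\mu=\int_0^1\mu\Big\{D_g\le\frac{\varepsilon}{\sqrt t}\Big\}\,dt\le2M\varepsilon+M_0 .\qquad∎$$

**Proof of Theorem 1.** Take $\omega_g=\sigma_g/\sqrt n$. Expanding the fourth moment of a centered average gives
$$\mathbb E_z|g\cdot(\beta_N-\beta_\infty)|^4\le3\kappa^4\sigma_g^4/N^2 .$$
So we may take $\varepsilon=3^{1/4}\kappa\sqrt{n/N}$ in Lemma 1. Apply Theorem 3 with $b_g=g\cdot m_0$. On its event, which does not depend on $N$, Lemma 1 gives
$$\sqrt{\mathcal E_N}\le\frac1\delta\Big(264\,\kappa^3\sqrt{\frac nN}+\frac{10\kappa}{\sqrt n}\Big).$$
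This proves (3).

If the concept law is $\mathcal N(m_1,\Sigma_1)$, write $\bar x=m_1+\Sigma_1^{1/2}\xi/\sqrt n$. Then $S_g(\xi)=g\cdot\beta_\infty/\omega_g$ is affine, with unit gradient $u_g=\Sigma_1^{1/2}g/\sigma_g$. Theorem 4 with $K=1$ allows $M=C/\delta$ and $M_0=0$ in Lemma 1. ∎

### A.4 Proof of Theorem 2

We need a fourth-moment bound for the CAV. Its asymptotic normality is due to Wenkmann and Garreau (2026), under additional assumptions, and the argument below recovers it.

**Lemma 2 (Moments of the Logistic CAV).** *Under Assumption 2, for every fixed concept set, $\mathbb E_z|\beta_N-\beta_\infty|^4=\mathcal O(N^{-2})$ and $\sqrt N(\beta_N-\beta_\infty)\xrightarrow{D}\mathcal N(0,\Sigma)$ for some $\Sigma$.*

**Proof.** Constants here may depend on everything except $N$. Put
$$a=\alpha+\beta\cdot\bar x+\log N,\qquad\vartheta=(a,\beta),\qquad\tilde z=(1,z-\bar x),\qquad\tilde x_i=(1,x_i-\bar x).$$
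Up to an additive constant, (1) equals the convex function
$$\mathcal L_N(\vartheta)=-na+\sum_i\log\Big(1+\frac{e^{\vartheta\cdot\tilde x_i}}N\Big)+\sum_j\log\Big(1+\frac{e^{\vartheta\cdot\tilde z_j}}N\Big)+\frac\lambda2|\beta|^2 .$$
Call its minimizer $\vartheta_N$, and let $\mathcal L(\vartheta)=-na+\mathbb E e^{\vartheta\cdot\tilde z}+\frac\lambda2|\beta|^2$. Minimizing $\mathcal L$ over $a$ leaves $n(\Lambda(\beta)-\beta\cdot\bar x)$ plus a constant. Hence $\mathcal L$ has a unique minimizer $\vartheta_\infty$, whose slope is given by (2). The Hessian of $\mathcal L$ is continuous and positive definite. It is thus at least $\gamma I$, for some $\gamma>0$, on the closed unit ball $D$ around $\vartheta_\infty$.

**Uniform gradient error.** We have $\nabla\mathcal L_N-\nabla\mathcal L=G_N+Q_N$, where
$$G_N(\vartheta)=\frac1N\sum_j\tilde z_je^{\vartheta\cdot\tilde z_j}-\mathbb E\big[\tilde ze^{\vartheta\cdot\tilde z}\big],\qquad|Q_N(\vartheta)|\le\frac1N\sum_i|\tilde x_i|e^{\vartheta\cdot\tilde x_i}+\frac1{N^2}\sum_j|\tilde z_j|e^{2\vartheta\cdot\tilde z_j}.$$
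By Assumption 2, $\sup_D|Q_N|=\mathcal O(1/N)$ in every $L^p$. The function $G_N$ and its derivatives are centered i.i.d. averages with all moments finite. Their $L^p$ norms are therefore $\mathcal O(N^{-1/2})$, uniformly on $D$.

For $p>d+1$, Sobolev's inequality bounds $\sup_D|G|^p$ by a constant times $\int_D(|G|^p+|\nabla G|^p)$. Applying it to $G_N$ and $\nabla G_N$ shows that both
$$\Gamma_N:=\sup_D|\nabla\mathcal L_N-\nabla\mathcal L|\qquad\text{and}\qquad\sup_D|\nabla G_N|$$
are $\mathcal O(N^{-1/2})$ in every $L^p$.

**Moment bound.** Suppose that $\Gamma_N<\gamma$. If $|\vartheta-\vartheta_\infty|=t\in(\Gamma_N/\gamma,1]$, then
$$\nabla\mathcal L_N(\vartheta)\cdot(\vartheta-\vartheta_\infty)\ge\gamma t^2-\Gamma_Nt>0 .$$
Convexity then gives $|\vartheta_N-\vartheta_\infty|\le\Gamma_N/\gamma$. In all cases, comparing (1) with its value at zero gives $\frac\lambda2|\beta_N|^2\le(n+N)\log2$. Hence
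$$\mathbb E_z|\beta_N-\beta_\infty|^4\le\gamma^{-4}\,\mathbb E_z\Gamma_N^4+\mathcal O(N^2)\,\mathbb P(\Gamma_N\ge\gamma)=\mathcal O(N^{-2}),$$
where the last step uses the eighth moment of $\Gamma_N$.

**Normality.** Expanding $\nabla\mathcal L_N(\vartheta_N)=0$ with the bounds above gives
$$\nabla^2\mathcal L(\vartheta_\infty)(\vartheta_N-\vartheta_\infty)=-G_N(\vartheta_\infty)+\mathcal O_p(1/N).$$
The central limit theorem for $G_N(\vartheta_\infty)$ completes the proof. ∎

**Proof of Theorem 2(a).** Apply Theorem 4 with $S_g(\xi)=g\cdot\xi$ and let $\delta\to0$. For Lebesgue-almost every $\beta$, we obtain $M(\beta)<\infty$ such that $\mu\{|g\cdot\beta|\le r\}\le M(\beta)r$ for all $r$. For such $\beta$ and every $\beta'$,
$$|T(\beta')-T(\beta)|\le\mu\{g:|g\cdot\beta|\le|\beta'-\beta|\}\le M(\beta)\,|\beta'-\beta| .\tag{8}$$
By Stepanov's theorem, there is a null set $\mathcal Z_0$ outside which (8) holds and $T$ is differentiable. Since $\nabla\Lambda$ is smooth, $\mathcal Z=\nabla\Lambda(\mathcal Z_0)$ is also null.

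If $\bar x\notin\mathcal Z$, then $\beta_\infty\notin\mathcal Z_0$. Lemma 2 and the delta method give the normal limit. By (8) and Lemma 2, $\sqrt N(T_N-T_\infty)$ is bounded in $L^4$, so its first two moments converge as well. ∎

**Proof of Theorem 2(b).** Lemma 2 gives $e_N=\mathcal O(N^{-1/2})$. Condition on the $x_i^0$, and write $\bar x=\bar x^0+\sigma\xi/\sqrt n$ with $\xi\sim\mathcal N(0,I_d)$. The map $\Psi=(\nabla\Lambda)^{-1}$ has a symmetric Jacobian with eigenvalues in $[1/L,K/L]$. Thus
$$S_g(\xi)=\frac{L\sqrt n}{\sigma}\;g\cdot\Psi\Big(\bar x^0+\frac{\sigma\xi}{\sqrt n}\Big)=\frac{L\sqrt n}{\sigma}\;g\cdot\beta_\infty$$
satisfies the hypotheses of Theorem 4 with $u_g=g$. On the event of that theorem, apply Lemma 1 with
$$\omega_g=\frac{\sigma}{L\sqrt n},\qquad M=\frac{CK^2}{\delta},\qquad M_0=0,\qquad\varepsilon=\frac{L\sqrt n}{\sigma}\,e_N .\qquad∎$$

### A.5 Proof of Proposition 1

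Let $\varepsilon=\sqrt{n/N}$. For fixed $g$, the variable $X=\sqrt n\,g\cdot\beta_\infty/\sigma_g$ has law $\mathcal N(b,1)$ for some $b$. In each run, $g$ votes $\mathbf 1\{X+\varepsilon\eta>0\}$ with an independent $\eta\sim\mathcal N(0,1)$. Given the concept set, this vote differs from the limiting vote with probability $q=\Phi(-|X|/\varepsilon)$. We will use that the mean of a decreasing function of $|X|$ is largest at $b=0$.

**(a)** Comparing the Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Hence $q(1-q)\le\frac14e^{-X^2/(2\varepsilon^2)}$. By Minkowski's inequality,
$$\mathbb E\sqrt{\mathrm{Var}_z(T_N)}\le\int\mathbb E\sqrt{q(1-q)}\,d\mu\le\frac12\Big(1+\frac1{2\varepsilon^2}\Big)^{-1/2}=\sqrt{\frac n{2N+4n}} .$$

**(b)** For a single gradient, the conditional squared error is $q^2+q(1-q)/s$, which increases with $q$. By Jensen's inequality, the maximum is therefore attained by a single gradient with $b=0$.

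Two centered jointly Gaussian variables with correlation $\varrho$ differ in sign with probability $\pi^{-1}\arccos\varrho$. Comparing one run with the limit, and two runs with each other, gives
$$\mathbb Eq=\frac1\pi\arctan\varepsilon,\qquad2\,\mathbb E[q(1-q)]=\frac1\pi\arccos\frac1{1+\varepsilon^2}.$$
Since $q^2+q(1-q)/s=q-(1-1/s)\,q(1-q)$, we obtain (4).

For fixed $s$ and $R/n\to\infty$, expression (4) equals
$$\frac{1+o(1)}{\pi\sqrt2}\sqrt{\frac nR}\;\psi(s),\qquad\psi(s)=(\sqrt2-1)\sqrt s+\frac1{\sqrt s}.$$
We have $\psi(1)>1.41$, $\psi(2)<1.293$ and $\psi(3)>1.294$, and $\psi$ increases for $s\ge3$. This settles $s\le9$.

For $s\ge10$, expression (4) is at least $\mathbb Eq^2$, which increases with $\varepsilon$ and hence with $s$. At $s=10$, this lower bound has the same asymptotic form, with $\psi$ replaced by $(\sqrt2-1)\sqrt{10}>1.30$. So $s=2$ is the unique minimizer for large $R/n$. ∎

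### A.6 Proof of Theorem 5

Take $x_i=(x_i',1)$ and $z_j=(z_j',0)$. The $z_j'$ are standard normal. The $x_i'$ are standard normal in (a) and (c), and uniform signs in (b). Put $\xi=n^{-1/2}\sum_ix_i'$ and $\varepsilon=\sqrt{n/N}$. Then
$$\beta_N=(U/\sqrt n,\,1),\qquad U=\xi+\varepsilon\eta,$$
where $\eta\sim\mathcal N(0,1)$ is independent of $\xi$.

A gradient in the direction $(\sqrt n,-b)$ votes $\mathbf 1\{U>b\}$, and its opposite votes $\mathbf 1\{U<b\}$. For all such gradients, Assumption 1 holds with $\kappa=2$. Any finite list of gradients is realized by a smooth logit that is affine near each evaluation point. In the Gaussian case, $\mathbb P(|\xi|\le\delta)\ge2\delta/3$ by concavity.

**(a)** Cut $[-2\delta,2\delta]$ into $2m$ cells of length $\ell=2\delta/m$, and let $A$ be the union of every second open cell. For each cell $(a,a+\ell)$ of $A$, take two gradients voting $\mathbf 1\{U>a\}$ and $\mathbf 1\{U<a+\ell\}$. With equal weights,
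$$T_N=\frac12+\frac{\mathbf 1_A(U)}{2m}.$$
The stated range of $N$ is $\ell\le\varepsilon\le\delta$. If $|\xi|\le\delta$, the window $[\xi-\varepsilon,\xi+\varepsilon]$ lies in $[-2\delta,2\delta]$. Both $A$ and its complement occupy a length of at least $\ell\lfloor\varepsilon/\ell\rfloor\ge\varepsilon/2$ in this window. The conditional density of $U$ there is at least $\phi(1)/\varepsilon$. Hence $p=\mathbb P(U\in A\mid\xi)$ lies in $[0.12,0.88]$, and $\mathrm{Var}_z(T_N)=p(1-p)/(4m^2)$ satisfies the stated bounds.

**(b)** Let $\mathcal B$ be the set of possible values of $\xi$ in $[-\delta,\delta]$. It has between $\delta\sqrt n/2$ and $2\delta\sqrt n$ elements. By Stirling's formula each has probability at least $c/\sqrt n$, so $\mathbb P(\xi\in\mathcal B)\ge c\delta/2$.

Take one gradient voting $\mathbf 1\{U>b\}$ for each $b\in\mathcal B$, with equal weights. If $\xi\in\mathcal B$, then $T_N$ is a nondecreasing function of $\eta$ with a jump of $1/|\mathcal B|$ at $\eta=0$. Two independent runs therefore differ by at least $1/|\mathcal B|$ with probability at least $1/2$. So for every $N$,
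$$\mathrm{Var}_z(T_N)\ge\frac1{4|\mathcal B|^2}\ge\frac1{16\delta^2n}.$$

**(c)** Let the gradients vote $\mathbf 1\{U>b\}$ with $b$ uniform on $[-2\delta,2\delta]$. Consider two instances, in which the $z_j'$ have unit variance and mean $0$ or $R^{-1/2}$. The limit of $U$ is $\xi$ in the first and $\xi-\sqrt{n/R}$ in the second. If $|\xi|\le\delta$, the two limiting scores $t_0$ and $t_1$ thus differ by $\sqrt{n/R}/(4\delta)$.

The densities $p_0,p_1$ of $(z_1',\dots,z_R')$ satisfy $\int\min(p_0,p_1)=2\Phi(-1/2)>1/2$. Therefore
$$\int(\hat T-t_0)^2p_0+\int(\hat T-t_1)^2p_1\ \ge\ \frac{(t_0-t_1)^2}2\int\min(p_0,p_1)\ \ge\ \frac n{64\delta^2R}.$$
For every concept set with $|\xi|\le\delta$, one of the two errors is then at least $n/(128\delta^2R)$. The concept set has the same law in both instances. So in at least one of them, this happens with probability at least $\delta/3$. ∎
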